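\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dv}{\operatorname{div}}

\title{\bf On Admissible Solutions to Elliptic Master Equations without Monotonicity}
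\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The elliptic master equation of a discounted infinite-time mean field game can have several classical solutions, and Song and Yang retain the one whose state processes are square integrable against the discount. We ask whether this admissibility condition still leaves at most one solution when the game is not monotone. We consider a quadratic control cost, additive noise, and interaction through the running cost. In general the answer is no: we construct smooth costs, uniformly convex in the state, with uncountably many smooth admissible solutions. For potential games, with costs and solutions whose spatial gradients are Lipschitz in the state and in the $\cW_1$ distance, the answer is yes in two cases. In the first, the cost is convex in the state and $C^1$ in the measure, the potential is quadratically coercive, and there are at most countably many stationary equilibria. In the second, the potential is only bounded below, and the gradients of the solutions have bounded measure derivatives of all orders. In both cases an admissible solution, if one exists, generates the optimal flow of the social planner, although the game may have several equilibria with the same initial law.
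\end{abstract}

\noindent{\bf Keywords.} elliptic master equations, discounted mean field games, potential games, uniqueness without monotonicity, Yomdin's method.

\section{Introduction}

Mean field games were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} to describe equilibria among many weakly interacting players; see \cite{CD} for a general account. On a finite time interval, the master equation has at most one solution with a Lipschitz gradient, whether or not the game is monotone \cite{BLL}. The proof starts from the terminal condition. In a discounted infinite-time game there is no terminal condition, and something has to replace it.

In this paper, we consider the following game. Given a discount rate $r>0$ and a flow of population distributions $(\mu_t)_{t\ge0}$ on $\R^d$, a representative player chooses a control $a$ to minimize
\begin{equation}\label{eq:game}
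\E\int_0^\infty e^{-rt}\Big(\frac12|a_t|^2+F(X_t,\mu_t)\Big)\dd t,\qquad \mathrm dX_t=a_t\dd t+\mathrm dB_t.
\end{equation}
The associated elliptic master equation is
\begin{equation}\label{eq:master}
\begin{split}
rU(x,\mu)={}&F(x,\mu)-\frac12|\partial_xU(x,\mu)|^2+\frac12\Delta_xU(x,\mu)\\
&+\int\Big[\frac12\dv_{\tilde x}\partial_\mu U(x,\mu,\tilde x)-\partial_\mu U(x,\mu,\tilde x)\cdot\partial_xU(\tilde x,\mu)\Big]\mu(\mathrm d\tilde x).
\end{split}
\end{equation}
A solution $U$ prescribes the states of the population and of the representative player:
\begin{equation}\label{eq:states}
\begin{cases}
\mathrm dX^\xi_t=-\partial_xU(X^\xi_t,\cL_{X^\xi_t})\dd t+\mathrm dB_t,& X^\xi_0=\xi,\\
\mathrm dX^{x,\xi}_t=-\partial_xU(X^{x,\xi}_t,\cL_{X^\xi_t})\dd t+\mathrm dB_t,& X^{x,\xi}_0=x.
\end{cases}
\end{equation}

Song and Yang \cite[Example 5.2]{SY} found four quadratic solutions of one such equation. They discard three of them by requiring that the states satisfy $\E\int_0^\infty e^{-rt}|X_t|^2\dd t<\infty$. We call a solution with this property \emph{admissible}. Their reason why at most one solution is admissible is that, under their monotonicity assumptions, the equilibrium forward-backward stochastic differential equation (FBSDE) has only one solution with this integrability.

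Their algebra suggests that monotonicity may not be needed. In the linear-quadratic family of \cite[Section 5]{SY}, the two quadratic solutions that are convex in $x$ make the population mean grow at two rates whose sum is $r+b_2$, where $b_2$ is the coefficient of the mean in the drift. Admissibility requires a rate below $r/2$. Hence, when the players interact only through the cost, at most one of these solutions is admissible, whatever the sign and the size of the interaction. We ask whether this is a general fact: \emph{does \eqref{eq:master} have at most one admissible solution, even when the game has several equilibria?}

The uniqueness results that we know do not reach this situation. The discounted master equation is treated under Lasry--Lions monotonicity in \cite{CP} and through monotone solutions in \cite{B}. In \cite{SY2}, uniqueness is proved for monotone data among displacement-monotone regular solutions. Equilibria are unique under the conditions of \cite{BZ}, and for a large discount in the setting of \cite{CC}. Our results hold for every $r>0$ and involve no monotonicity or smallness of the interaction.

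\begin{itemize}
\item In general the answer is no. In every dimension there is a smooth cost $F$, uniformly convex in $x$, with uncountably many smooth admissible solutions (Theorem \ref{thm:many}).
\item Suppose that $F$ derives from a potential $\sF$, and that $\partial_xF$ is Lipschitz in $x$ and for $\cW_1$. If $F$ is convex in $x$ and $C^1$ in $\mu$, $\sF$ is quadratically coercive, and the set of stationary equilibria is totally disconnected, then at most one admissible solution has a gradient that is Lipschitz in the same sense (Theorem \ref{thm:lip}).
\item The last three hypotheses can be replaced by a lower bound on $\sF$, provided the gradients of the solutions also have sufficiently many bounded derivatives in $\mu$ (Theorem \ref{thm:smooth}). For $d\ge2$, the solutions of Theorem \ref{thm:many} have this regularity, so the potential structure cannot be dropped.
\end{itemize}

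In both uniqueness theorems we prove that $\partial_xU=\partial_\mu\Phi$, where $\Phi$ is the value function of the social planner. This would be a routine verification if $\partial_xU$ were known to be a Wasserstein gradient. On a finite interval, that property is inherited from the terminal cost. Here we have to deduce it from the long-time behavior of the population, by showing that nearby flows cannot separate too fast too often.

We use two ideas from earlier work. H\"ofer \cite{H} found a Lyapunov functional for discounted potential games on the torus, and Lemma \ref{lem:lyap} is a version of it on $\R^d$. Arnaud and Fejoz \cite[Proposition 4]{AF} used Yomdin's inequality \cite{Y} to show that a smooth closed invariant submanifold of a conformally symplectic diffeomorphism is isotropic when its entropy is small. This finite-dimensional statement is the model for Theorem \ref{thm:smooth}. Our state space is infinite-dimensional and not compact, so we give a direct version of Yomdin's argument for curves, in which the Lyapunov functional takes the place of entropy. Theorem \ref{thm:lip} concerns flows that are only Lipschitz, and is proved by a spectral argument instead.

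The rest of the paper is arranged as follows. Section \ref{sec:prelim} contains notation and linear estimates, and Section \ref{sec:adm} defines admissible solutions. Section \ref{sec:many} gives the counterexample. Section \ref{sec:pot} studies the social cost of a potential game, and Section \ref{sec:uniq} proves the two uniqueness theorems and gives an example.

\section{Preliminaries}\label{sec:prelim}

We fix a filtered probability space with a $d$-dimensional Brownian motion $B$, such that $\mathcal F_0$ supports every law on $\R^d$. We write $L^2_r$ for the progressively measurable processes $v$ with $\E\int_0^\infty e^{-rt}|v_t|^2\dd t<\infty$. Controls are taken in $L^2_r$ and initial states in $L^2(\mathcal F_0)$. The state in \eqref{eq:game} then belongs to $L^2_r$, by Young's convolution inequality.

Let $\cP_2$ be the set of probability measures on $\R^d$ with $M_2(\mu)\triangleq\int|x|^2\dd\mu<\infty$. We write $\cW_1,\cW_2$ for the Wasserstein distances and $\la\phi,\mu\ra\triangleq\int\phi\dd\mu$. A function of $(x,\mu)$ has \emph{quadratic growth} if its modulus is at most $C(1+|x|^2+M_2(\mu))$. A \emph{classical solution} of \eqref{eq:master} is a solution such that $U$, $\partial_xU$, $\partial_{xx}U$ and the Lions derivatives $\partial_\mu U$, $\partial_{\tilde x}\partial_\mu U$ are jointly continuous for $\cW_2$, and the $L^2(\mu)$ norms of the last two are bounded on compact sets. Under these conditions It\^o's formula along flows of measures holds \cite[Vol.~I, Theorem 5.99 and Proposition 5.102]{CD}.

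We denote the Lipschitz constant of $\phi$ by $[\phi]$ and set $\|h\|_{1,\infty}\triangleq\|h\|_\infty+[h]$. Let $\Lip$ be the space of Lipschitz functions modulo constants. Let $E$ be the completion of the linear span of $\{\nu-\mu:\mu,\nu\in\cP_2\}$ under
\[
\|\rho\|\triangleq\sup\{\la\phi,\rho\ra:[\phi]\le1\}.
\]
It is a separable Banach space with dual $\Lip$, and $\|\nu-\mu\|=\cW_1(\mu,\nu)$. We regard $\cP_2$ as a convex subset of $\delta_0+E$.

A Banach-valued map $\Theta$ on such a convex set is \emph{$C^k$} if there are continuous maps $D^j\Theta$, with values in the bounded $j$-linear maps, such that $D^0\Theta=\Theta$ and
\[
D^{j-1}\Theta(\nu)-D^{j-1}\Theta(\mu)=\int_0^1D^j\Theta\big(\mu+s(\nu-\mu)\big)(\nu-\mu)\dd s,\qquad 1\le j\le k.
\]
It is \emph{$C^k_b$} if $D^1\Theta,\dots,D^k\Theta$ are also bounded.

In the next two lemmas, $b_t(x)$ is continuous in $(t,x)$ and $L$-Lipschitz in $x$. We write $P_{s,t}$ for the transition operators of $\mathrm dX_t=b_t(X_t)\dd t+\mathrm dB_t$, and $P^*_{s,t}$ for their action on measures and on $E$.

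\begin{lem}\label{lem:linear}
Let $\phi$ be Lipschitz. For $0<t-s\le\tau$,
\begin{equation}\label{eq:smoothing}
[P_{s,t}\phi]\le e^{L(t-s)}[\phi],\qquad [\nabla P_{s,t}\phi]\le C(d,L,\tau)(t-s)^{-1/2}[\phi].
\end{equation}
If each $-b_t$ is a monotone vector field, then for all $t>s$,
\begin{equation}\label{eq:contract}
[P_{s,t}\phi]\le[\phi],\qquad [\nabla P_{s,t}\phi]\le C(d,L)\big(1+(t-s)^{-1/2}\big)[\phi].
\end{equation}
If $h$ is continuous, $\|h_t\|_{1,\infty}$ is locally bounded, and $\nu_t\in\cP_2$ is the law of a diffusion with drift $b-h$, then
\begin{equation}\label{eq:duhamel}
\la\phi,\nu_t\ra=\la P_{0,t}\phi,\nu_0\ra-\int_0^t\la h_s\cdot\nabla P_{s,t}\phi,\nu_s\ra\dd s.
\end{equation}
\end{lem}

\begin{proof}
The bounds on $[P_{s,t}\phi]$ follow by driving two solutions with the same noise. For smooth data, $w_s=\nabla P_{s,t}\phi$ satisfies
\[
w_s=P_{s,t}\nabla\phi+\int_s^tP_{s,u}\big((Db_u)^{\top}w_u\big)\dd u.
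\]
The Bismut--Elworthy--Li bound $[P_{s,u}f]\le e^{L(u-s)}(u-s)^{-1/2}\|f\|_\infty$ then gives \eqref{eq:smoothing}. For \eqref{eq:contract} with $t-s>1$, write $P_{s,t}=P_{s,s+1}P_{s+1,t}$. Identity \eqref{eq:duhamel} is It\^o's formula for $P_{s,t}\phi$. General data are handled by mollification.
\end{proof}

Let $\Ent(\mu)\triangleq\int\mu\log\mu\dd x$ and $\cP_*\triangleq\{\mu\in\cP_2:\Ent(\mu)<\infty\}$. The entropy is convex, and it is lower semicontinuous for $\cW_1$ on sets where $M_2$ is bounded. The set $\cP_*$ is convex and $\cW_2$-dense. Comparison with a Gaussian law gives
\begin{equation}\label{eq:entlow}
\Ent(\mu)\ge-C-\frac d2\log\big(1+M_2(\mu)\big).
\end{equation}
We also need the standard entropy identity. The integrability of the Fisher information is in \cite[Theorem 7.4.1]{BKRS}, and the remaining assertions follow from \cite[Theorem 8.3.1, Sections 10.1.2 and 10.4]{AGS}.

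\begin{lem}\label{lem:entropy}
Let $\mu_t=P^*_{0,t}\mu_0$ with $\mu_0\in\cP_*$. Then $\mu_t\in\cP_*$, the function $\mathcal I_t=\int|\nabla\log\mu_t|^2\dd\mu_t$ is locally integrable on $[0,\infty)$, and
\[
\Ent(\mu_T)=\Ent(\mu_0)-\int_0^T\Big(\frac12\mathcal I_t+\la\dv b_t,\mu_t\ra\Big)\dd t,\qquad
\cW_2(\mu_s,\mu_t)\le\int_s^t\sqrt{Q_u}\dd u,
\]
where $Q_t\triangleq\int|b_t-\frac12\nabla\log\mu_t|^2\dd\mu_t=\la|b_t|^2+\dv b_t,\mu_t\ra+\frac14\mathcal I_t$.
\end{lem}

\section{Admissible solutions of the elliptic master equation}\label{sec:adm}

The following assumption is in force in this section and in Sections \ref{sec:pot} and \ref{sec:uniq}.

\begin{assum}\label{as:F}
The cost $F$ is continuous on $\R^d\times(\cP_2,\cW_2)$ and has quadratic growth. Its gradient $\partial_xF$ is Lipschitz on $\R^d\times(\cP_2,\cW_1)$.
\end{assum}

\begin{defn}\label{def:adm}
Let $U$ be a classical solution of \eqref{eq:master}, and put $V\triangleq\partial_xU$.

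(i) $U$ is \emph{admissible} if it has quadratic growth and, for all $x\in\R^d$ and $\xi\in L^2(\mathcal F_0)$, both equations in \eqref{eq:states} have unique solutions in $L^2_r$.

(ii) $U$ is a \emph{Lipschitz solution} if, for some $L$,
\begin{equation}\label{eq:L}
|V(x,\mu)-V(x',\nu)|\le L\big(|x-x'|+\|\mu-\nu\|\big).
\end{equation}

(iii) A Lipschitz solution is \emph{of class $k$} if $\mu\mapsto V(\cdot,\mu)-V(\cdot,\delta_0)$ is $C^k_b$ for the norm $\|\cdot\|_{1,\infty}$. It is \emph{of class $\infty$} if it is of class $k$ for every $k$.
\end{defn}

Condition (i) is the hypothesis under which \cite[Theorem 5.1]{SY} shows that $-V$ is an equilibrium feedback.

Let $U$ be an admissible Lipschitz solution. For $\cL_\xi=\mu$ we put $S_t\mu\triangleq\cL_{X^\xi_t}$, and we abbreviate $\mu_t=S_t\mu$ and $\nu_t=S_t\nu$. The maps $S_t$ form a semigroup. By \eqref{eq:L} and Gronwall's inequality,
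\begin{equation}\label{eq:flow}
\|\nu_t-\mu_t\|\le e^{2Lt}\|\nu-\mu\|,\qquad
\E|X^\xi_{t+h}-X^\xi_t|^2\le Ch\big(1+M_2(\mu_t)\big)\quad(0\le h\le1).
\end{equation}

\begin{lem}\label{lem:verif}
Let $U$ be an admissible Lipschitz solution. For every $\mu\in\cP_2$ and every controlled state $X$ as in \eqref{eq:game},
\begin{equation}\label{eq:verif}
\E\int_0^\infty e^{-rt}\Big(\frac{|a_t|^2}2+F(X_t,\mu_t)\Big)\dd t
=\E U(X_0,\mu)+\frac12\E\int_0^\infty e^{-rt}|a_t+V(X_t,\mu_t)|^2\dd t.
\end{equation}
In particular, $U(\cdot,\mu)$ is the value function against the flow $(\mu_t)$, and $U$ is determined by $V$. Moreover,
\begin{equation}\label{eq:W1inf}
\|V(\cdot,\nu)-V(\cdot,\mu)\|_{1,\infty}\le C\|\nu-\mu\|.
\end{equation}
\end{lem}

\begin{proof}
By It\^o's formula and \eqref{eq:master}, $u(t,x)=U(x,\mu_t)$ is a $C^{1,2}$ solution of
\[
\partial_tu+\tfrac12\Delta u-\tfrac12|\nabla u|^2-ru+F(\cdot,\mu_t)=0.
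\]
Apply It\^o's formula to $e^{-rt}u(t,X_t)$ on $[0,T]$. Since $X$ and $X^\xi$ belong to $L^2_r$, the terminal term tends to zero along a sequence $T\to\infty$. This gives \eqref{eq:verif}. Its last term vanishes for $X=X^{x,\xi}$.

The difference $\psi_t=U(\cdot,\nu_t)-U(\cdot,\mu_t)$ satisfies
\begin{equation}\label{eq:psi}
\partial_t\psi_t+\tfrac12\Delta\psi_t-\tfrac12\big(V(\cdot,\mu_t)+V(\cdot,\nu_t)\big)\cdot\nabla\psi_t-r\psi_t+g_t=0,
\end{equation}
where $g_t=F(\cdot,\nu_t)-F(\cdot,\mu_t)$. With the transition operators of the drift in \eqref{eq:psi}, we have
\[
\psi_0=e^{-r}P_{0,1}\psi_1+\int_0^1e^{-rt}P_{0,t}g_t\dd t.
\]
For $t\le1$, \eqref{eq:flow} gives $[\psi_t]+[g_t]\le C\|\nu-\mu\|$. Hence \eqref{eq:W1inf} follows from \eqref{eq:smoothing}.
\end{proof}

\section{Nonuniqueness of admissible solutions}\label{sec:many}

Fix $\kappa>0$. The cost $F_0=\frac12(\kappa^2+r\kappa)|x|^2$ has the admissible solution $U_0=\frac\kappa2|x|^2+\frac{\kappa d}{2r}$. For $d=1$ and $r=\kappa=2$, this is \cite[Example 5.2]{SY} after rescaling the control and the cost. We shall modify $F_0$ only when two moments of the population are close to their stationary values.

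Let $m$ denote the mean of $\mu$. We look for solutions of the form
\begin{equation}\label{eq:ansatz}
U(x,\mu)=\tfrac12K(z)|x-m|^2-\beta(z)\cdot(x-m)+c(z),
\end{equation}
where $K$ and $\beta$ are built from a vector field $v(z)$ in one of two ways:
\begin{itemize}
\item[(a)] $z=m$, $\beta=v$ and $K=\kappa$;
\item[(b)] $d=1$, $z=(m,\sigma)$ with $\sigma$ the standard deviation of $\mu$, $\beta=v_1$ and $K=\frac1{2\sigma^2}-\frac{v_2}\sigma$.
\end{itemize}
Along \eqref{eq:states}, the mean has derivative $\beta$, and in case (b) the variance has derivative $1-2K\sigma^2=2\sigma v_2$. Thus $z$ moves with velocity $v$, and the integral in \eqref{eq:master} is the derivative of $U$ along $v$ at fixed $x$. Write $\dot\phi=v\cdot\nabla_z\phi$. Substitution shows that \eqref{eq:ansatz} solves \eqref{eq:master} with
\begin{equation}\label{eq:Fansatz}
F=\tfrac12(rK+K^2-\dot K)|x-m|^2+(\dot\beta-r\beta)\cdot(x-m)+rc-\dot c-\theta(z,v),
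\end{equation}
where $\theta(z,v)=\frac12|\beta|^2+\frac d2K$ is a polynomial of degree two in $v$. Define
\begin{equation}\label{eq:GR}
G\triangleq Dv\,v-rv,\qquad R\triangleq rc-v\cdot\nabla c-\theta(z,v).
\end{equation}
Then $\dot\beta-r\beta$ equals $G$ in case (a) and $G_1$ in case (b). In case (b) we also have
\begin{equation}\label{eq:Fxx}
rK+K^2-\dot K=\frac r{2\sigma^2}+\frac1{4\sigma^4}+\frac{G_2}\sigma.
\end{equation}
So $F$ depends on $(v,c)$ only through $(G,R)$, and it suffices to find many pairs $(v,c)$ with the same $(G,R)$.

\begin{lem}\label{lem:planar}
Let $v^0,c^0$ be smooth near $z^*\in\R^2$, with $v^0(z^*)=0$. Let $\theta$ be smooth and a polynomial of degree at most two in $v$. For every small $\delta>0$ there are smooth pairs $(v^\omega,c^\omega)$, indexed by $\omega\in\{-1,1\}^{\mathbb N}$, with the following properties.

(i) They coincide with $(v^0,c^0)$ for $|z-z^*|\ge3\delta/4$, and the fields $v^\omega$ are pairwise distinct.

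(ii) For $|z-z^*|\le\delta$ we have $|v^\omega|\le C\delta$ and $|Dv^\omega|\le C$, with $C$ independent of $\delta$ and $\omega$.

(iii) The functions $G,R$ in \eqref{eq:GR} do not depend on $\omega$.
\end{lem}

\begin{proof}
We may take $z^*=0$. Write $z^\perp=(-z_2,z_1)$, and for $0<s<\delta$ put
\[
\Omega(s)=\frac r2\sqrt{\delta^4s^{-4}-1},\qquad\text{so that}\qquad 4\Omega^2+2s\Omega\Omega'=-r^2.
\]
Let $\chi$ be smooth, supported in $(1/4,3/4)$ and equal to $1$ on $[1/3,2/3]$. Set
\[
\bar v=\chi(|z|/\delta)\,\Omega(|z|)z^\perp+\big(1-\chi(|z|/\delta)\big)v^0 .
\]
This field satisfies the bounds in (ii). On the annulus $\delta/3<|z|<2\delta/3$ we have $\bar v=\Omega z^\perp$, and the field $e=2\Omega z-rz^\perp$ satisfies
\[
De\,\bar v=r\Omega z+2\Omega^2z^\perp,\qquad
D\bar v\,e=r\Omega z+\big(2\Omega^2+2|z|\Omega\Omega'\big)z^\perp .
\]
The sum of these two vectors is $2r\Omega z-r^2z^\perp=re$.

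Choose nonzero functions $a_j\in C_c^\infty((\delta/3,2\delta/3))$, $j\ge1$, with disjoint supports, and let $w_j=a_j(|z|)e$. Since $\bar v$ is tangent to the circles in the annulus,
\begin{equation}\label{eq:ker1}
Dw_j\,\bar v+D\bar v\,w_j-rw_j=0.
\end{equation}
Put $f_j=w_j\cdot(\nabla c^0+\partial_v\theta(z,\bar v))$ and $c_j(z)=\int_0^\infty e^{-rt}f_j(T_tz)\dd t$, where $T_t$ rotates $z$ by the angle $t\Omega(|z|)$. The derivatives of $T_t$ grow polynomially in $t$, so $c_j$ is smooth. It is supported in $\{|z|\in\operatorname{supp}a_j\}$, and
\begin{equation}\label{eq:ker2}
rc_j-\bar v\cdot\nabla c_j-w_j\cdot\big(\nabla c^0+\partial_v\theta(z,\bar v)\big)=0.
\end{equation}
After multiplying $a_j$ by a small constant, we have $\|(w_j,c_j)\|_{C^j}\le2^{-j}\delta$. Then
\[
v^\omega=\bar v+\sum_j\omega_jw_j,\qquad c^\omega=c^0+\sum_j\omega_jc_j
\]
are smooth and satisfy (i) and (ii).

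Both $G$ and $R$ have degree at most two in $\omega$. Their linear terms vanish by \eqref{eq:ker1} and \eqref{eq:ker2}. The terms in $\omega_i\omega_j$ with $i\ne j$ vanish because the supports are disjoint, and $\omega_j^2=1$. This proves (iii).
\end{proof}

\begin{thm}\label{thm:many}
Let $d\ge1$ and $r>0$. There is a cost $F$ of quadratic growth, uniformly convex in $x$, for which \eqref{eq:master} has uncountably many admissible solutions with pairwise distinct feedbacks. The cost and these solutions are $C^\infty$ functions of $x$ and of the first two moments of $\mu$. If $d\ge2$, then $F$ satisfies Assumption \ref{as:F}, and the solutions are Lipschitz solutions of class $\infty$.
\end{thm}

\begin{proof}
For $d=2$, use (a) with $v^0=-\kappa m$ and $z^*=0$. For $d=1$, use (b) with
\[
v^0=\Big(-\kappa m,\ \frac1{2\sigma}-\kappa\sigma\Big),\qquad z^*=\big(0,(2\kappa)^{-1/2}\big).
\]
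In both cases, \eqref{eq:ansatz} equals $U_0$ when $v=v^0$ and $c=c^0\triangleq\frac\kappa2|m|^2+\frac{\kappa d}{2r}$.

Define $U^\omega$ by \eqref{eq:ansatz} and Lemma \ref{lem:planar} when $|z-z^*|<\delta$, and by $U^\omega=U_0$ otherwise. All these functions solve \eqref{eq:master} with the same $F$, which equals $F_0$ outside the disc. Inside the disc, $|v^\omega|+|G|\le C\delta$. Using \eqref{eq:Fxx} in case (b), we find that $K=\kappa+O(\delta)$ and $rK+K^2-\dot K=\kappa^2+r\kappa+O(\delta)$. So $F$ is uniformly convex in $x$ and $K\ge\kappa/2$, if $\delta$ is small.

In \eqref{eq:states}, the mean, and in case (b) the variance, solve a closed ordinary differential equation with Lipschitz coefficients. They stay bounded because $(z-z^*)\cdot v^0\le0$. Once they are known, both equations in \eqref{eq:states} are linear with bounded coefficients and with $K\ge\kappa/2$. They therefore have unique solutions, whose second moments are bounded in time. Thus each $U^\omega$ is admissible.

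For $d=2$, both $\partial_x(U^\omega-U_0)$ and $\partial_x(F-F_0)$ are smooth compactly supported functions of $m$ alone, which gives the last assertion. For $d>2$, use this example in the first two coordinates and add $F_0$ and $U_0$ in the remaining ones.
\end{proof}

\begin{rem}
For $d=1$ the feedbacks depend on the variance. They satisfy $|V(x,\mu)-V(x,\nu)|\le C(1+|x|)\cW_2(\mu,\nu)$, and we do not claim \eqref{eq:L} for them.
\end{rem}

\section{Potential games and the social cost}\label{sec:pot}

From now on we also make the following assumption.

\begin{assum}\label{as:pot}
There is a function $\sF:\cP_2\to\R$, bounded below, such that
\[
\sF(\nu)-\sF(\mu)=\int_0^1\big\la F(\cdot,\mu+s(\nu-\mu)),\nu-\mu\big\ra\dd s,\qquad\mu,\nu\in\cP_2.
\]
\end{assum}

By Assumption \ref{as:F},
\begin{equation}\label{eq:taylorF}
|\sF(\nu)-\sF(\mu)-\la F(\cdot,\mu),\nu-\mu\ra|\le C\|\nu-\mu\|^2.
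\end{equation}
In particular, $\sF$ is $\cW_2$-continuous and has quadratic growth. The value function of the planner is
\begin{equation}\label{eq:planner}
\Phi(\mu)\triangleq\inf\Big\{\int_0^\infty e^{-rt}\Big(\frac12\E|a_t|^2+\sF(\cL_{X_t})\Big)\dd t\ :\ \mathrm dX_t=a_t\dd t+\mathrm dB_t,\ \cL_{X_0}=\mu\Big\}.
\end{equation}

\begin{defn}
An admissible Lipschitz solution $U$ is the \emph{planner's solution} if $\partial_\mu\Phi(\mu,x)$ exists and equals $\partial_xU(x,\mu)$ and if, for every initial state $\xi$, the control $-\partial_xU(X^\xi_t,\cL_{X^\xi_t})$ is the unique optimal control in \eqref{eq:planner}.
\end{defn}

By continuity of $\partial_xU$ and Lemma \ref{lem:verif}, there is at most one planner's solution. We now fix an arbitrary admissible Lipschitz solution $U$ and consider the social cost of the equilibrium that it generates:
\[
J(\mu)\triangleq\int_0^\infty e^{-rt}\ell(\mu_t)\dd t,\qquad \ell(\mu)\triangleq\sF(\mu)+\tfrac12\la|V(\cdot,\mu)|^2,\mu\ra.
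\]

\begin{lem}\label{lem:key}
For all $\mu,\nu\in\cP_2$,
\begin{equation}\label{eq:key}
|J(\nu)-J(\mu)-\la U(\cdot,\mu),\nu-\mu\ra|\le C\int_0^\infty e^{-rt}\|\nu_t-\mu_t\|^2\dd t.
\end{equation}
\end{lem}

\begin{proof}
Apply \eqref{eq:verif}, with the same flow $(\mu_t)$, to the population started from $\nu$ and to the population started from $\mu$. After subtraction, the expression inside the absolute value becomes
\[
\int_0^\infty e^{-rt}\Big[\sF(\nu_t)-\sF(\mu_t)-\la F(\cdot,\mu_t),\nu_t-\mu_t\ra+\tfrac12\big\la|V(\cdot,\nu_t)-V(\cdot,\mu_t)|^2,\nu_t\big\ra\Big]\dd t.
\]
Now use \eqref{eq:taylorF} and \eqref{eq:L}.
\end{proof}

Define the $\cW_2$-continuous function of quadratic growth
\begin{equation}\label{eq:Psi}
\Psi(\mu)\triangleq\frac1r\Big(\sF(\mu)+\frac12\big\la\dv V(\cdot,\mu)-|V(\cdot,\mu)|^2,\mu\big\ra\Big).
\end{equation}
The first assertion below is the analogue of the classical relation between the Hamiltonian and the discounted cost \cite{M}. The second is the Lyapunov identity of \cite[Proposition 2.3]{H}, in a form suited to our regularity.

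\begin{lem}\label{lem:lyap}
We have $J=\Psi$ on $\cP_*$. For $\mu\in\cP_*$ and $Q_t=\int|V(\cdot,\mu_t)+\frac12\nabla\log\mu_t|^2\dd\mu_t$,
\begin{equation}\label{eq:lyap}
J(\mu_T)+\frac12\Ent(\mu_T)+\int_0^TQ_t\dd t=J(\mu)+\frac12\Ent(\mu).
\end{equation}
\end{lem}

\begin{proof}
Take $\nu=\mu_h$ in \eqref{eq:key}. By Lemma \ref{lem:entropy}, $h^{-1}\|\mu_{t+h}-\mu_t\|^2\le\int_t^{t+h}Q_u\dd u\to0$ as $h\downarrow0$. By \eqref{eq:flow}, the same quantity is at most $C(1+M_2(\mu_t))$, which is integrable against $e^{-rt}$ by admissibility. So the right side of \eqref{eq:key} is $o(h)$, and It\^o's formula gives
\[
\lim_{h\downarrow0}\frac{J(\mu_h)-J(\mu)}h=\lim_{h\downarrow0}\frac{\la U(\cdot,\mu),\mu_h-\mu\ra}h=\big\la\tfrac12\dv V(\cdot,\mu)-|V(\cdot,\mu)|^2,\mu\big\ra.
\]
On the other hand, the definition of $J$ shows that $t\mapsto J(\mu_t)$ is $C^1$ with derivative $rJ(\mu_t)-\ell(\mu_t)$. Comparing the two expressions gives $J(\mu)=\Psi(\mu)$. Finally, apply the displayed formula at each $\mu_t$, integrate, and add one half of the entropy identity of Lemma \ref{lem:entropy}. This gives \eqref{eq:lyap}.
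\end{proof}

By a \emph{segment} we mean a curve $\gamma(s)=\mu+s(\nu-\mu)$, $s\in[0,1]$, with $\mu,\nu\in\cP_*$. Its \emph{defect} is the continuous function
\[
\Gamma(s)\triangleq\Psi(\gamma(s))-\int_0^s\la U(\cdot,\gamma(u)),\nu-\mu\ra\dd u.
\]
The integrand is Lipschitz in $u$ by \eqref{eq:L}. Lemmas \ref{lem:key} and \ref{lem:lyap} therefore give
\begin{equation}\label{eq:defect}
|\Gamma(s)-\Gamma(s')|\le C|s-s'|^2+C\int_0^\infty e^{-rt}\|S_t\gamma(s)-S_t\gamma(s')\|^2\dd t.
\end{equation}

\begin{lem}\label{lem:reduce}
If $\Gamma(1)=\Gamma(0)$ for every segment, then $U$ is the planner's solution.
\end{lem}

\begin{proof}
By density and continuity, the identity
\[
\Psi(\nu)-\Psi(\mu)=\int_0^1\la U(\cdot,\mu+s(\nu-\mu)),\nu-\mu\ra\dd s
\]
holds on all of $\cP_2$. Together with \eqref{eq:L}, it gives
\[
\Psi(\cL_{\xi+\xi'})-\Psi(\cL_\xi)=\E[V(\xi,\cL_\xi)\cdot\xi']+O(\E|\xi'|^2).
\]
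Thus $\partial_\mu\Psi=V$. As $\partial_xV$ is bounded and continuous, It\^o's formula applies to $\Psi$. For a controlled state $X$ with law $\lambda_t$, it gives, by \eqref{eq:Psi},
\[
\frac{\mathrm d}{\mathrm dt}\big(e^{-rt}\Psi(\lambda_t)\big)=e^{-rt}\Big(\frac12\E|a_t+V(X_t,\lambda_t)|^2-\frac12\E|a_t|^2-\sF(\lambda_t)\Big).
\]
Integrate over $[0,T]$ and let $T\to\infty$ along a suitable sequence. The planner's cost of $a$ equals
\[
\Psi(\lambda_0)+\frac12\E\int_0^\infty e^{-rt}|a_t+V(X_t,\lambda_t)|^2\dd t.
\]
The last term vanishes exactly when $X=X^\xi$, and the corresponding control is in $L^2_r$ by admissibility. Hence $\Phi=\Psi$, and the lemma follows.
\end{proof}

\section{Uniqueness for potential games}\label{sec:uniq}

If $r>4L$, then \eqref{eq:flow} and \eqref{eq:defect} show at once that $\Gamma$ is constant. We have no such bound on $L$, and nearby flows can separate exponentially fast. We give two ways around this difficulty.

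\subsection{Lipschitz solutions}

A measure $p\in\cP_2$ is a \emph{stationary equilibrium} if a player with initial law $p$, facing the constant flow $p$, has an optimal state whose law is $p$ at all times. In this subsection all additional hypotheses are on the game itself.

\begin{assum}\label{as:lip}
(i) $F$ is convex in $x$, and $\mu\mapsto F(\cdot,\mu)-F(\cdot,\delta_0)\in\Lip$ is $C^1$. We denote its derivative by $DF$.

(ii) There are $c,C>0$ such that $\sF(\mu)\ge cM_2(\mu)-C$.

(iii) The set of stationary equilibria is totally disconnected for $\cW_1$. This holds, for instance, if it is at most countable.
\end{assum}

Let $\mathcal S\triangleq\{p\in\cP_*:S_tp=p\text{ for all }t\ge0\}$. By \eqref{eq:verif}, its elements are stationary equilibria.

\begin{lem}\label{lem:conv}
Under Assumption \ref{as:lip}, for every $\mu\in\cP_*$ the flow $\mu_t$ converges in $\cW_1$ to a point of $\mathcal S$.
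\end{lem}

\begin{proof}
By \eqref{eq:flow}, there is $t_0>0$ such that $M_2(\nu_t)\ge\frac14M_2(\nu)-1$ for all $\nu\in\cP_2$ and $t\le t_0$. Hence $J\ge c'M_2-C$ for some $c'>0$. Then \eqref{eq:lyap} and \eqref{eq:entlow} show that $M_2(\mu_t)$ and $\Ent(\mu_t)$ are bounded and that $\int_0^\infty Q_t\dd t<\infty$.

The set of $\cW_1$-limit points of the flow is therefore a nonempty compact connected subset of $\cP_*$. Since $\|S_h\mu_t-\mu_t\|^2\le h\int_t^\infty Q_u\dd u\to0$ and $S_h$ is continuous, this set lies in $\mathcal S$. By (iii) it is a single point.
\end{proof}

The limit may be unstable. The next lemma shows that two flows which never leave a small neighborhood of it still separate slowly. It plays the role of a center-stable manifold estimate. The maps $S_t$ are not known to be differentiable, so we linearize the forward-backward system instead.

\begin{lem}\label{lem:local}
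Let Assumption \ref{as:lip}(i) hold and let $p\in\mathcal S$. There are $\eps_p,C_p>0$ such that, if $\|\mu_t-p\|\le\eps_p$ and $\|\nu_t-p\|\le\eps_p$ for all $t\ge0$, then
\[
\int_0^\infty e^{-rt}\|\nu_t-\mu_t\|^2\dd t\le C_p\|\nu-\mu\|^2.
\]
\end{lem}

\begin{proof}
\emph{Step 1: the linear operators.} By \eqref{eq:lyap}, $Q=0$ along the constant flow $p$. Thus $p$ has a density proportional to $e^{-2U(\cdot,p)}$, and the semigroup $P_t$ of the drift $-V(\cdot,p)$ is symmetric on $L^2(p)$. Let $\HH$ be the subspace of functions with mean zero. On $\HH$ we have $P_t=e^{-t\mathsf A}$, where $\mathsf A\ge0$ is the self-adjoint operator of the form $\frac12\int|\nabla\zeta|^2\dd p$. Let $\HH^1$ be its form domain, with norm $|(1+\mathsf A)^{1/2}\zeta|_\HH$. The function $U(\cdot,p)$ is convex, being the value of a convex control problem with linear dynamics. So $P_t$ satisfies \eqref{eq:contract}.

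We embed $\Lip$ into $\HH^1$ by subtracting the mean. A function in the unit ball of $\Lip$ is then bounded by $C+|x|$. By the Arzel\`a--Ascoli theorem and dominated convergence, the embedding of $\Lip$ into $\HH$ is compact. Define a bounded map $\iota:\HH^1\to E$ by
\[
\la\phi,\iota\zeta\ra=\int\nabla\zeta\cdot\nabla\phi\dd p.
\]
It takes values in $E$, as one sees by approximating $p\nabla\zeta$ in $L^1(\R^d)$ by smooth compactly supported fields. Consequently $\mathsf K\triangleq DF(p)\iota:\HH^1\to\HH$ is compact.

After complexification, for $0<\operatorname{Re}\lambda<r$ set
\[
\mathsf R(\lambda)\triangleq(\mathsf A+\lambda)^{-1}(\mathsf A+r-\lambda)^{-1}:\HH\to\HH^1.
\]
This family is holomorphic. On each vertical line of the strip, the spectral theorem gives
\begin{equation}\label{eq:resolvent}
\|\mathsf R(\lambda)\|_{\HH\to\HH^1}\le C(1+|\operatorname{Im}\lambda|)^{-1}.
\end{equation}
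Thus $\mathsf R(\lambda)\mathsf K$ is compact on $\HH^1$, and $I+\mathsf R(\lambda)\mathsf K$ is invertible when $|\operatorname{Im}\lambda|$ is large. By the analytic Fredholm theorem \cite[Theorem VI.14]{RS}, it is invertible outside a discrete subset of the strip. Fix $\eta\in(0,r/2)$ such that the line $\operatorname{Re}\lambda=\eta$ avoids this set. By continuity and \eqref{eq:resolvent}, the inverse is uniformly bounded on that line.

For a path $y$ in a normed space, put $\cN(y)^2=\int_0^\infty e^{-2\eta t}|y_t|^2\dd t$. Suppose that both flows stay within distance $\eps$ of $p$. Below, $C$ is independent of $\eps$ and of the flows, and $o(1)$ tends to zero with $\eps$, uniformly in the flows.

\emph{Step 2: the forward equation.} Put $\rho_t=\nu_t-\mu_t$ and $h_t=V(\cdot,\mu_t)-V(\cdot,p)$, and let $\psi_t,g_t$ be as in \eqref{eq:psi}. By \eqref{eq:W1inf},
\[
\|h_t\|_{1,\infty}\le C\eps,\qquad\|\nabla\psi_t\|_{1,\infty}\le C\|\rho_t\|.
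\]
Subtracting the identities \eqref{eq:duhamel} for the two flows gives
\begin{align*}
\la\phi,\rho_t\ra={}&\la P_t\phi,\rho_0\ra-\int_0^t\la\nabla\psi_s\cdot\nabla P_{t-s}\phi,p\ra\dd s\\
&-\int_0^t\Big(\la\nabla\psi_s\cdot\nabla P_{t-s}\phi,\nu_s-p\ra+\la h_s\cdot\nabla P_{t-s}\phi,\rho_s\ra\Big)\dd s.
\end{align*}
Let $\zeta_t=-\int_0^tP_{t-s}\psi_s\dd s\in\HH^1$. By symmetry of $P_t$, the second term on the right is $\la\phi,\iota\zeta_t\ra$. Hence $\rho_t=\iota\zeta_t+\vartheta_t$, where by \eqref{eq:contract}
\[
\|\vartheta_t\|\le\|\rho_0\|+C\eps\int_0^t\big(1+(t-s)^{-1/2}\big)\|\rho_s\|\dd s.
\]
Young's inequality yields
\begin{equation}\label{eq:err}
\cN(\vartheta)\le C\|\rho_0\|+C\eps\,\cN(\rho).
\end{equation}

\emph{Step 3: the backward equation.} The functions $\psi_t$ have uniformly bounded first and second derivatives. They therefore lie in the domain of $\mathsf A$, and $\mathsf A\psi_t$ is bounded in $\HH$. After subtraction of means, \eqref{eq:psi} reads
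\[
-\partial_t\psi_t+(\mathsf A+r)\psi_t=\mathsf K\zeta_t+f_t,
\]
where $f_t$ is the projection onto $\HH$ of
\[
DF(p)\vartheta_t+\big(g_t-DF(p)\rho_t\big)-\big(h_t+\tfrac12\nabla\psi_t\big)\cdot\nabla\psi_t.
\]
Since $DF$ is continuous at $p$, we have $|f_t|_\HH\le C\|\vartheta_t\|+o(1)\|\rho_t\|$.

All these paths grow at most linearly, so we may take Laplace transforms on the line $\operatorname{Re}\lambda=\eta$. We obtain
\[
\hat\zeta=-(\mathsf A+\lambda)^{-1}\hat\psi,\qquad(\mathsf A+r-\lambda)\hat\psi=\mathsf K\hat\zeta+\hat f-\psi_0,
\]
and hence $(I+\mathsf R(\lambda)\mathsf K)\hat\zeta=\mathsf R(\lambda)(\psi_0-\hat f)$. By Step 1, \eqref{eq:resolvent} and Plancherel's theorem,
\[
\cN(\zeta)\le C\big(|\psi_0|_\HH+\cN(f)\big),
\]
where $\zeta$ is measured in $\HH^1$ and $f$ in $\HH$. Since $|\psi_0|_\HH\le C\|\rho_0\|$, this and \eqref{eq:err} give
\[
\cN(\rho)\le C\cN(\zeta)+\cN(\vartheta)\le C\|\rho_0\|+o(1)\cN(\rho).
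\]
Now $\cN(\rho)$ is finite because $\|\rho_t\|\le2\eps$. For small $\eps$ we can absorb the last term. As $2\eta<r$, the lemma follows.
\end{proof}

\begin{thm}\label{thm:lip}
Under Assumptions \ref{as:F}, \ref{as:pot} and \ref{as:lip}, every admissible Lipschitz solution of \eqref{eq:master} is the planner's solution. In particular, there is at most one.
\end{thm}

\begin{proof}
Since $E$ is separable, $\mathcal S$ is covered by countably many open balls with centers $p_i\in\mathcal S$ and radii $\eps_{p_i}$. Let $\gamma$ be a segment. By Lemma \ref{lem:conv}, $[0,1]$ is the union of the countably many sets
\[
\Sigma_{i,n}=\{s:\ \|S_t\gamma(s)-p_i\|\le\eps_{p_i}\text{ for all }t\ge n\}.
\]
Let $s,s'\in\Sigma_{i,n}$. In \eqref{eq:defect}, we bound the integral over $[0,n]$ by \eqref{eq:flow}, and the integral over $[n,\infty)$ by Lemma \ref{lem:local} and \eqref{eq:flow}. This gives
\[
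|\Gamma(s)-\Gamma(s')|\le C_{i,n}|s-s'|^2.
\]
Cutting $[0,1]$ into $N$ equal intervals, we see that $\Gamma(\Sigma_{i,n})$ has outer Lebesgue measure at most $C_{i,n}/N$ for every $N$. So $\Gamma([0,1])$ is a null set. Since $\Gamma$ is continuous, it is constant, and Lemma \ref{lem:reduce} applies.
\end{proof}

\subsection{Smooth solutions}

We now drop Assumption \ref{as:lip}, so the flows need not converge or stay bounded. Let $U$ be an admissible Lipschitz solution of class $k$, where $1\le k<\infty$. We shall bound the length of the curve $S_t\gamma$ in $E$.

A $C^k$ curve $\sigma:[0,1]\to\cP_2$ is \emph{$\eps$-small} if $\|\sigma^{(j)}\|\le\eps$ on $[0,1]$ for $1\le j\le k$. A curve on another compact interval is $\eps$-small if its affine reparametrization by $[0,1]$ is.

\begin{lem}\label{lem:jets}
Let $\tau>0$ and $\Lambda=2e^{2L\tau}$. There is $\eps>0$ such that $S_\tau$ maps $\eps$-small curves to $\Lambda\eps$-small curves.
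\end{lem}

\begin{proof}
Let $\sigma$ be $\eps$-small with $\eps\le1$, and fix $s_0\in[0,1]$. Put $\mu_t=S_t\sigma(s_0)$, and let $P_{u,t}$ correspond to the drift $-V(\cdot,\mu_t)$. For a bounded Lipschitz field $h$ and $0\le u<t\le\tau$, define
\[
\la\phi,\cB_{u,t}(h,\nu)\ra=\la h\cdot\nabla P_{u,t}\phi,\nu\ra.
\]
For $\nu\in\cP_2$ this is an element of $E$: by \eqref{eq:smoothing}, it is the norm limit of $\alpha^{-1}P^*_{u,t}((\mathrm{id}+\alpha h)_\#\nu-\nu)$ as $\alpha\to0$. By linearity and density, the definition extends to a second argument $\rho\in E$, and
\begin{equation}\label{eq:B}
\|\cB_{u,t}(h,\nu)\|\le e^{L(t-u)}\|h\|_\infty,\qquad
\|\cB_{u,t}(h,\rho)\|\le C(t-u)^{-1/2}\|h\|_{1,\infty}\|\rho\|.
\end{equation}
By \eqref{eq:duhamel}, the path $\rho(s)=(S_t\sigma(s)-\mu_t)_{t\le\tau}$ satisfies
\begin{equation}\label{eq:implicit}
\rho(s)+N(\rho(s))=\big(P^*_{0,t}(\sigma(s)-\sigma(s_0))\big)_{t\le\tau},
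\end{equation}
where
\[
N(\rho)_t=\int_0^t\cB_{u,t}\big(V(\cdot,\mu_u+\rho_u)-V(\cdot,\mu_u),\ \mu_u+\rho_u\big)\dd u.
\]

We work in the Banach space of bounded Borel paths $[0,\tau]\to E$. The map $N$ is defined on the convex set of continuous paths $\rho$ with $\mu_u+\rho_u\in\cP_2$. By \eqref{eq:B} and the regularity of $V$, it is $C^k$ there. Its derivatives at $0$ are bounded by constants that do not depend on $\sigma$ or $s_0$. Each $DN(\rho)$ is a Volterra operator with a kernel of size $O((t-u)^{-1/2})$. So $I+DN(\rho)$ is invertible, with a uniform bound on the inverse when $\rho=0$.

By \eqref{eq:flow}, $s\mapsto\rho(s)$ is Lipschitz. A first-order expansion of \eqref{eq:implicit} then shows that it is differentiable, with $\rho'=(I+DN(\rho))^{-1}P^*_{0,\cdot}\sigma'$. By induction it is $C^k$. Differentiating \eqref{eq:implicit} $j$ times at $s_0$ gives
\[
(I+DN(0))\rho^{(j)}=P^*_{0,\cdot}\sigma^{(j)}+Z_j,
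\]
where $Z_1=0$ and $Z_j$ is a sum of multilinear terms of degree at least two in $\rho',\dots,\rho^{(j-1)}$. By induction, $\|\rho^{(j)}\|\le C\eps$ and $\|Z_j\|\le C\eps^2$.

It remains to estimate $y=(I+DN(0))^{-1}P^*_{0,\cdot}y_0$ for $y_0\in E$. We claim that $\|DV(\mu)\rho\|_\infty\le L\|\rho\|$ for all $\mu\in\cP_2$ and $\rho\in E$. For $\rho=\nu-\nu'$, this follows from \eqref{eq:L} at the base point $(1-\alpha)\mu+\alpha\nu'$, and we let $\alpha\downarrow0$. Multiples of such $\rho$ are dense in $E$, which proves the claim. By \eqref{eq:B},
\[
\|y_t\|\le e^{Lt}\|y_0\|+L\int_0^te^{L(t-u)}\|y_u\|\dd u,
\]
so $\|y_\tau\|\le e^{2L\tau}\|y_0\|$. Therefore $\|(S_\tau\sigma)^{(j)}(s_0)\|\le e^{2L\tau}\eps+C\eps^2$, which is at most $\Lambda\eps$ for small $\eps$.
\end{proof}

\begin{lem}\label{lem:length}
For every segment $\gamma$, the curve $S_t\gamma$ has diameter at most $C(1+t)$ in $E$, and
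\[
\limsup_{t\to\infty}\frac1t\log\operatorname{length}(S_t\gamma)\le\frac{2L}k.
\]
\end{lem}

\begin{proof}
\emph{Step 1: the flows move slowly.} The functions $M_2$, $\Ent$ and $J=\Psi$ are bounded on $\gamma$, and $J$ is bounded below on $\cP_2$. Let $\mu=\gamma(s)$ and $q_T=\int_0^TQ_t\dd t$. Lemma \ref{lem:entropy} gives $M_2(\mu_T)\le C+2Tq_T$. By \eqref{eq:lyap} and \eqref{eq:entlow},
\[
q_T\le C+\frac d4\log(1+Tq_T),
\]
and hence $q_T\le C\log(2+T)$. Uniformly in $s$, we obtain
\begin{equation}\label{eq:slow}
\operatorname{length}\big([0,T]\ni t\mapsto S_t\gamma(s)\big)\le\sqrt{Tq_T}\le C\sqrt{T\log(2+T)}.
\end{equation}
This also proves the bound on the diameter.

\emph{Step 2: subdivision.} Fix $\tau>0$, take $\Lambda,\eps$ from Lemma \ref{lem:jets}, and let $\sigma$ be $\eps$-small. Constants $C_k\ge1$ depend only on $k$. We claim that $[0,1]$ can be cut into closed intervals on each of which $S_\tau\sigma$ is $\eps$-small, and which are of two kinds:
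\begin{itemize}
\item at most $C_k\Lambda^{1/k}$ \emph{slow} intervals;
\item at most $M=M(k,\Lambda)$ \emph{fast} intervals, on which $\|S_\tau\sigma(s)-\sigma(s)\|\ge\eps$.
\end{itemize}

First cut $[0,1]$ into $\lceil\Lambda^{1/k}\rceil$ equal intervals, and reparametrize one of them by $[0,1]$. On it, the $k$-th derivative of $S_\tau\sigma$ has norm at most $\eps$. By Taylor's formula, $S_\tau\sigma-\sigma(0)$ is the sum of an $E$-valued polynomial $\pi$ of degree less than $k$ and a remainder whose derivatives of orders $0,\dots,k$ have norm at most $\eps$.

The coefficients of $\pi$ span a space of dimension at most $k$. By John's theorem, this space has a Euclidean norm with $|\cdot|\le\|\cdot\|\le\sqrt k\,|\cdot|$. Since $|\pi|^2$ is a polynomial of degree at most $2k-2$, the set $\{|\pi|\le3\eps\}$ has at most $k$ components.

Reparametrize a nondegenerate component by $[0,1]$. There $\|\pi\|\le3\sqrt k\,\eps$. All norms on real polynomials of degree less than $k$ are equivalent, so testing against linear functionals gives $\|\pi^{(j)}\|\le C_k\eps$ for all $j$. Cutting this component into $\lceil C_k+1\rceil$ equal parts makes $S_\tau\sigma$ $\eps$-small on each part. These are the slow intervals.

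What remains is covered by at most $k+1$ closed intervals on which $\|\pi\|\ge3\eps$. On them, $\|S_\tau\sigma(s)-\sigma(s)\|\ge3\eps-\eps-\eps=\eps$. Cutting each into $\lceil\Lambda\rceil$ equal parts gives the fast intervals. This proves the claim.

\emph{Step 3: counting.} Cut $\gamma$ into $N_0$ pieces that are $\eps$-small, and apply Step 2 repeatedly. After $n$ steps, $[0,1]$ is cut into intervals on each of which $S_{n\tau}\gamma$ is $\eps$-small, and so has length at most $\eps$.

Suppose that an interval was obtained by choosing a fast interval at $j$ of the $n$ steps. For any $s$ in it, the flow started from $\gamma(s)$ has length at least $j\eps$ on $[0,n\tau]$. By \eqref{eq:slow}, $j\le j_n$ for a sequence $j_n=o(n)$. The number of intervals is thus at most
\[
N_0\sum_{j\le j_n}\binom njM^j\big(C_k\Lambda^{1/k}\big)^{n-j}\le e^{o(n)}\big(C_k\Lambda^{1/k}\big)^n.
\]
Using \eqref{eq:flow} between consecutive multiples of $\tau$, we conclude that
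\[
\limsup_{t\to\infty}\frac1t\log\operatorname{length}(S_t\gamma)\le\frac{2L}k+\frac{\log(2C_k)}\tau.
\]
Now let $\tau\to\infty$.
\end{proof}

\begin{thm}\label{thm:smooth}
Let Assumptions \ref{as:F} and \ref{as:pot} hold. Let $U$ be an admissible Lipschitz solution of \eqref{eq:master} of class $k$, with $kr>2L$, where $L$ is the constant in \eqref{eq:L}. Then $U$ is the planner's solution. In particular, for every $r>0$ there is at most one admissible Lipschitz solution of class $\infty$.
\end{thm}

\begin{proof}
Let $\gamma$ be a segment. Summing \eqref{eq:defect} over a uniform partition gives
\[
|\Gamma(1)-\Gamma(0)|\le\frac Cn+C\int_0^\infty e^{-rt}Y_n(t)\dd t,\qquad
Y_n(t)=\sum_{i=1}^n\big\|S_t\gamma(\tfrac in)-S_t\gamma(\tfrac{i-1}n)\big\|^2.
\]
By \eqref{eq:flow}, $Y_n(t)\le Ce^{4Lt}/n\to0$ for each $t$. Also, $Y_n(t)$ is at most the diameter of $S_t\gamma$ times its length. Fix $r'\in(2L/k,r)$. By Lemma \ref{lem:length}, $Y_n(t)\le C(1+t)e^{r't}$ for all $n$. Dominated convergence gives $\Gamma(1)=\Gamma(0)$, and Lemma \ref{lem:reduce} applies.
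\end{proof}

\begin{rem}
(i) Theorem \ref{thm:smooth} covers potential games on the torus. There the gradient of a solution is bounded, so admissibility is automatic.

(ii) Neither theorem asserts existence. On the contrary, if the planner has two optimal controls from one initial state, then no solution exists in the class covered by either theorem.

(iii) We do not know whether Theorem \ref{thm:lip} holds without Assumption \ref{as:lip}(iii).
\end{rem}

We close with a game to which both theorems apply, although its equilibria are not unique.

\begin{eg}
Let $d=1$, $\kappa>0$ and $q=\kappa^2+r\kappa$. Choose a smooth function $v$ that vanishes only at $0$, equals $-\kappa m$ for large $|m|$, and for which $\{v'=r\}$ is finite and nonempty. Put $G=v(v'-r)$. By \eqref{eq:Fansatz} in case (a), with $c=0$,
\[
U(x,\mu)=\frac\kappa2(x-m)^2-v(m)(x-m)
\]
solves \eqref{eq:master} for the cost
\[
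F(x,\mu)=\frac q2(x-m)^2+G(m)(x-m)-\frac12v(m)^2-\frac\kappa2.
\]
It is an admissible Lipschitz solution of class $\infty$. The cost has the potential $\sF(\mu)=\frac q2\operatorname{Var}(\mu)+\int_0^mG$, which is quadratically coercive.

Against a constant flow with mean $m$, the optimal feedback is $-\kappa(x-m+G(m)/q)$. So the stationary equilibria are the finitely many Gaussian laws with variance $1/(2\kappa)$ whose mean is a zero of $G$. Assumption \ref{as:lip} holds, and $U$ is the only admissible Lipschitz solution.

Now let $v'(m_0)=r$. Since $v'(0)\le0$, we have $m_0\ne0$ and $v(m_0)\ne0$. Two equilibria in $L^2_r$ start from the Gaussian law with mean $m_0$ and variance $1/(2\kappa)$: the stationary one, and the one generated by $U$, whose mean moves. Thus the equilibrium FBSDE has several solutions, while the master equation has exactly one admissible Lipschitz solution, and this solution selects the planner's optimum.
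\end{eg}

\end{document}
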